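# Peeking with TRACE: Sharp Memory Limits for Sequential, Nonparametric Tests of Means of Multiple Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

To test a composite hypothesis about several bounded data streams by betting, one needs each stream's capital at every candidate mean. Parametric tests obtain this curve from one or two running sums, whereas the standard nonparametric tests with optimal $e$-power keep the entire stream. We determine how much has to be kept, with sharp constants, for candidate means bounded away from $0$ and $1$.

(1) With $k$ running sums per stream, the fraction of the optimal growth rate that must be given up in the worst case is $\exp(-\pi\sqrt k+O(\log k))$. This rate is attained by an explicit $e$-process, *tapered rational averages for convex evidence* (TRACE), which is log-convex in the hypothesized means and valid under any sampling scheme. The first $k$ moments, used in earlier work, give up at least $c/k^2$.

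(2) A summary of $t$ observations, of any kind, that comes within $r$ of the optimal $e$-power needs $(1+o(1))\log^3(t/r)/(3\pi^2\log 2)$ bits, and this many suffice. A streaming test with logarithmic regret needs $\Theta(\log^3t)$ bits of state.

Both lower bounds already hold for testing the equality of two means.

## 1. Introduction

Online experiments, mobile health trials and bandit algorithms monitor many streams of outcomes over long periods. Their hypotheses usually concern several means at once, for instance that one treatment is best. Such a hypothesis is rejected when every mean vector consistent with it has been ruled out. Which vector is hardest to rule out depends on future data and on a sampling policy that the analyst may not know. Each stream must therefore be able to report its evidence against *any* candidate mean.

We ask four things of a test in this setting:

- **(a)** type-I error control at all stopping times, assuming only bounded outcomes;
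- **(b)** evidence that grows at the optimal rate under every distribution;
- **(c)** convexity in the candidate means, so that convex hypotheses lead to convex programs;
- **(d)** a small state per stream.

Parametric and Chernoff-type $e$-processes (Howard et al., 2021; Kaufmann & Koolen, 2021) have a small state, but they are optimal only for special distributions. Testing by betting (Waudby-Smith & Ramdas, 2024) adapts to the distribution. Its universal-portfolio version (Orabona & Jun, 2024) meets (a)–(c), with a state that grows linearly in time.

Cho, Gan & Kallus (2024) designed PEAK to make betting tractable for composite hypotheses on multiple streams. Its capital is a polynomial whose degree grows with the sample size, and they close by noting that betting tests remain more expensive than parametric ones. We ask how much of this expense is unavoidable.

**Contributions.** We quantify the conflict between (b) and (d) exactly, in two models. For running sums, no finite number is enough for optimality, and $(1+o(1))\pi^{-2}\log^2(1/\varepsilon)$ of them are necessary and sufficient for a fraction $1-\varepsilon$ of the optimal growth rate. The test that achieves this also meets (a) and (c). For arbitrary summaries, including those of adaptive betting schemes, we find the number of bits needed for a given regret, including its leading constant.

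**Outline.** Section 2 defines the benchmark and the two models. Section 3 introduces TRACE for one stream and states both sharp limits. Section 4 treats composite hypotheses on multiple streams. Section 5 compares TRACE with moment-based summaries. All proofs are in the appendix.

## 2. Problem Formulation and Related Work

There are $W$ streams with unknown distributions $P_a$ on $[0,1]$ and means $\mu_a$. At time $t$, a possibly adaptive and unknown policy selects $A_t\in[W]$, and we observe a fresh draw $X_t\sim P_{A_t}$. Let $N_t(a)$ be the number of draws from stream $a$ so far. For a single stream, $\hat P_t$ denotes the empirical distribution.

We fix $\eta\in(0,1/4]$ and measure power at candidate means $m\in[\eta,1-\eta]$. Our tests are valid at all means. We use the centered variables
$$Z=2X-1,\qquad \zeta=2m-1,$$
and identify the law of $X$ with that of $Z$. Logarithms are natural. The letters $C,c>0$ denote absolute constants that may change from line to line.

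### 2.1 $e$-Power and the Optimal Growth Rate

An $e$-value is a nonnegative statistic with expectation at most one under the null. Its $e$-power under $P$ is the expectation of its logarithm. The benchmark for $e$-power is
$$I(P,m)=\inf\{\mathrm{KL}(P\|Q): Q\text{ on }[0,1]\text{ has mean }m\}.$$
We use three known facts.

*Duality* (Honda & Takemura, 2010). For $m\in(0,1)$, $I(P,m)$ is the maximum of the concave function $\mathbb E_P\log(1+\lambda(X-m))$ over $\lambda\in[-\frac1{1-m},\frac1m]$. The increasing substitution $\lambda=2\beta/(1+\beta\zeta)$ gives
$$I(P,m)=\max_{|\beta|\le1}\{\Phi_P(\beta)-\log(1+\beta\zeta)\},\qquad \Phi_P(\beta)=\mathbb E_P\log(1+\beta Z).\tag{1}$$
In particular, on $[\eta,1-\eta]$ the function $I(P,\cdot)$ is $1/\eta$-Lipschitz and at most $\log(1/\eta)$. Also $\mathbb E_PI(\hat P_t,m)\ge I(P,m)$.

*Universal portfolio* (Cover & Ordentlich, 1996). Let $U_t(m)$ be the average of $\prod_{i\le t}(1+\lambda(X_i-m))$ under the arcsine law on the range of $\lambda$. It is a nonnegative martingale when the mean is $m$, and on every data sequence
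$$U_t(m)\ge \frac{\exp(tI(\hat P_t,m))}{2\sqrt{t+1}}.\tag{2}$$

*Change of measure.* By the Donsker–Varadhan inequality and the chain rule, every $e$-value $E_t$ for the hypothesis $\mu\in R$ satisfies
$$\mathbb E\log E_t\le\inf_{m\in R}\sum_a\mathbb E[N_t(a)]\,I(P_a,m_a).\tag{3}$$

### 2.2 Summaries of a Data Stream

In both definitions below, $E_t(m)$ must be an $e$-value under every i.i.d. law with mean $m$. This is weaker than anytime validity, so our lower bounds apply to all $e$-processes.

**Definition 1 (Running sums).** A *$k$-sum procedure* has the form $E_t(m)=F_t(\sum_{i\le t}f(X_i),m)$, where $f:[0,1]\to\mathbb R^k$ is locally Lipschitz on $(0,1)$ and $F_t$ is any measurable map. Its *loss* is the least $\varepsilon$ such that
$$\liminf_{t\to\infty}t^{-1}\mathbb E_P\log E_t(m)\ge(1-\varepsilon)I(P,m)$$
for all $P$ and all $m\in[\eta,1-\eta]$. Let $\varepsilon_k^*$ be the infimum of the loss over $k$-sum procedures.

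Some regularity of $f$ is needed, since a step function with rationally independent values packs a whole histogram into one real sum. The second model has no such condition.

**Definition 2 (Bits).** A *$B$-bit procedure* at time $t$ has the form $E_t(m)=F(\sigma,m)$. Here $F$ is measurable, and $\sigma$ is any possibly randomized function of $X_1,\dots,X_t$ with at most $2^B$ values. Its *regret* is
$$\sup_{P,\ m\in[\eta,1-\eta]}\{tI(P,m)-\mathbb E_P\log E_t(m)\}.$$
Let $B^*(t,r)$ be the least $B$ that allows regret at most $r$.

**Earlier summaries.** The closest works are Honda & Takemura (2012) and Ryu & Bhatt (2024). The first replaces $I$ by its smallest value consistent with finitely many empirical moments, and recovers $I$ in the limit of many moments. The second bounds the universal portfolio from below using moments, at constant cost per round. Baudry et al. (2023) speed up the computation of $I$ for regret minimization.

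Recent work on optimal growth and regret (Agrawal & Ramdas, 2026; Ram & Ramdas, 2026) concerns unrestricted procedures. Memory constraints have been studied for other tasks, including simple hypothesis testing (Hellman & Cover, 1970) and streaming mean estimation (Wu et al., 2026). We know of no earlier lower bound for either model above.

**Borrowed tools.** Our construction comes from rational approximation. Root-exponential rates were discovered by Newman (1964), and the exponent $\pi\sqrt k$ is familiar from the approximation of $|x|$ (Vyacheslavov, 1975). Our nodes follow Ganelius (1976) and are "tapered" in the sense of Trefethen et al. (2021). We also use Chebyshev–Markov rational functions (see Borwein et al., 1994), the covering argument of Lorentz (1966), and the local expansions of Greengard & Rokhlin (1987). We prove the versions we need.

## 3. Tests for a Single Stream of Data

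By (1), the data matter only through the function $\Phi_{\hat P_t}$. Its derivative is an average of the kernel $z/(1+\beta z)$. We track this kernel at a few values of $\beta$ and reconstruct it at the others.

**Definition 3 (TRACE summary).** For even $n\ge2$, put $L=\pi\sqrt n$ and let $u_1,\dots,u_n$ be the numbers
$$\pm\pi\big(\sqrt n-\sqrt{2j-1}\big),\qquad j=1,\dots,n/2 .$$
Set $\beta_j=\tanh(u_j/2)$ and $f_j(z)=1/(1+\beta_jz)$. The summary consists of the $n+1$ sums $\sum_iZ_i$ and $\sum_if_j(Z_i)$, $j\in[n]$.

Its accuracy is governed by
$$\delta_n=\sup_{u\in\mathbb R}\ 2\big(1-|\tanh\tfrac u2|\big)\prod_{j=1}^n\big|\tanh\tfrac{u-u_j}4\big|,\qquad \omega(\beta)=\frac{\delta_n}{1-|\beta|}.$$

**Lemma 1 (Relative approximation).** We have $\delta_n\le L^Ce^{-L}$. For each $0<|\beta|<1$ there is an explicit linear combination $g_\beta$ of $f_1,\dots,f_n$ such that
$$|(1+\beta z)g_\beta(z)-1|\le\omega(\beta)\quad\text{for all }z\in[-1,1].$$

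The proof and the formula for $g_\beta$ are in Appendix A.1. To define the capital, take $n$ large enough that $\delta_n<1/2$. Let $\bar z$ be the average of $Z_1,\dots,Z_t$ and put
$$\hat V_t(\beta)=\frac1t\sum_{i\le t}(Z_i-\bar z)^2g_\beta(Z_i).$$
The summary determines $\hat V_t$, because $(z-\bar z)^2f_j(z)$ is a linear combination of $1$, $z$ and $f_j(z)$.

**Definition 4 (Single-stream capital).** For $|\beta|\le1-2\delta_n$, let
$$\Psi_t(\beta)=\log(1+\beta\bar z)-\int_0^\beta\frac{b\,\hat V_t(b)}{(1-\omega(b))(1+b\bar z)^2}\,db .$$
Set $K_0=1$ and
$$D_t(m)=\max_{|\beta|\le1-2\delta_n}\{\Psi_t(\beta)-\log(1+\beta\zeta)\},\qquad K_t(m)=\frac{\exp(tD_t(m))}{2\sqrt{t+1}}.$$

An update costs $O(n)$ operations. Evaluating the capital requires a one-dimensional integral and a one-dimensional maximization, neither of which revisits the data.

**Theorem 1 (Validity, convexity and power).** Let $\varepsilon_n=4\eta^{-3}\delta_n\log(1/\delta_n)$. On every data sequence and at every time $t\ge1$:

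1. $K_t(m)\le U_t(m)$ for $m\in(0,1)$, so $K_t(m)$ is an $e$-process for the mean $m$.
2. $\log K_t$ is convex on $[0,1]$.
3. For all $m\in[\eta,1-\eta]$,
$$\log K_t(m)\ge(1-\varepsilon_n)\,tI(\hat P_t,m)-\log(2\sqrt{t+1}).$$

The proof is in Appendix A.2. The error in part 3 is relative, so the guarantee does not deteriorate for small effects or small variances.

### 3.1 The Best Growth Rate with $k$ Running Sums

Our first main result (proof in Appendix A.4) shows that no other features, and no other way of using them, improve the exponent.

**Theorem 2 (Running sums).** As $k\to\infty$,
$$\varepsilon_k^*=\exp\big(-\pi\sqrt k+O_\eta(\log k)\big),$$
and TRACE attains this rate. In particular, $\varepsilon_k^*>0$ for every $k$.

The Pitman–Koopman–Darmois theorem says that, under regularity conditions, only exponential families have sufficient statistics of fixed dimension. Theorem 2 measures how nearly sufficient $k$ sums can be for testing a bounded mean.

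### 3.2 The Best Regret with $B$ Bits

Adaptive betting schemes store more general quantities than sums of fixed features. Our second main result (proof in Appendix A.5) covers all of them.

**Theorem 3 (Bits).** Fix $\gamma\in(0,1)$ and let $\log t\le r_t\le t^{1-\gamma}$. As $t\to\infty$,
$$B^*(t,r_t)=(1+o(1))\,\frac{\log^3(t/r_t)}{3\pi^2\log2}.$$

A Bernoulli stream is summarized exactly in $\lceil\log_2(t+1)\rceil$ bits. A general bounded stream needs order $\log^3t$ bits even for regret $t^{0.99}$.

The summary that attains the constant in Theorem 3 is computed from the whole sample. The next result (proof in Appendix A.6) attains the same order online.

**Proposition 1 (Streaming).** Given a horizon $T\ge2$, there is a deterministic algorithm with $O(\log^3T)$ bits of state and $O(\log T)$ arithmetic operations per observation whose capital has the following properties for $t\le T$. It satisfies parts 1 and 2 of Theorem 1, and for $m\in[\eta,1-\eta]$,
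$$\log K_t(m)\ge tI(\hat P_t,m)-\tfrac12\log(t+1)-O_\eta(1).$$

## 4. Testing in the Multi-Stream Setting

Let $K_t^a$ be the TRACE capital computed from the $N_t(a)$ observations of stream $a$.

**Definition 5 (Joint capital).** Put $E_t(m)=\prod_aK_t^a(m_a)$. Reject a region $R\subseteq[0,1]^W$ as soon as $\inf_{m\in R}E_t(m)\ge1/\alpha$.

**Why multiply the evidence?** PEAK averages across streams, which preserves convexity.¹ An average, however, grows only at the largest of the per-stream rates, while the benchmark (3) is their sum. Because TRACE is *log*-convex, we can multiply and still have a convex program.

¹ We do not use Proposition 1 of Cho et al. (2024), which fails as stated. With their parameter $c=0.26$ and data $1,1,1,1,1,1,0$, their capital is approximately $0.846$, $0.850$, $0.787$ at $m=0.6$, $0.7$, $0.8$.

### 4.1 Guarantees for the Joint Capital

Call $R$ *stable* if clipping every coordinate to $[\eta,1-\eta]$ maps $R$ into itself.

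**Theorem 4.**

1. Under any sampling scheme, the probability that some region containing $\mu$ is ever rejected is at most $\alpha$. This needs only $\mathbb E[X_t\mid\text{past},A_t]=\mu_{A_t}$.
2. $\log E_t$ is a separable convex function on $[0,1]^W$.
3. Suppose $\varepsilon_n<1$, $R$ is stable, $\mu\in(\eta,1-\eta)^W$, and $N_t(a)/t\to w_a$ almost surely. Then, almost surely,
$$\liminf_{t\to\infty}\frac1t\log\inf_{m\in R}E_t(m)\ge(1-\varepsilon_n)\inf_{m\in R}\sum_aw_aI(P_a,m_a).$$

The proof is in Appendix B.1. By (3), this rate is optimal up to the factor $1-\varepsilon_n$, which does not depend on $W$.

**Example 1: Thresholds.** The regions $\{m_a\le\xi\}$ and $\{m_a\ge\xi\}$ are stable when $\xi\in[\eta,1-\eta]$.

**Example 2: Best arm and equality.** Clipping is monotone, so $\{m_a\ge m_b\text{ for all }b\}$ and $\{m_1=m_2\}$ are stable.

### 4.2 One Convex Hypothesis Is Already as Hard

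One might hope to store less when the hypothesis is fixed in advance. This fails for the simplest A/B test. Suppose we draw $t$ observations from stream 1 and then $4t$ from stream 2, and test $R=\{m_1=m_2\}$. The benchmark (3) is $t\Gamma$, where
$$\Gamma=\inf_q\{I(P_1,q)+4I(P_2,q)\}.$$

**Theorem 5.** Consider $e$-values for $R$ that see stream 1 only through a summary and see stream 2 in full. Suppose the guarantees below hold for all $P_1,P_2$ with means in $[1/4,3/4]$.

1. If the summary consists of $k$ sums as in Definition 1 and the $e$-power is at least $(1-\varepsilon)t\Gamma-o(t)$, then $\varepsilon\ge\exp(-\pi\sqrt k-O(\log k))$.
2. If the summary has $B$ bits and the $e$-power is at least $t\Gamma-r_t$, with $r_t$ as in Theorem 3, then $B\ge(1-o(1))\log^3(t/r_t)/(3\pi^2\log2)$.

The proof is in Appendix B.2.

## 5. Comparison with Moment-Based Summaries

Our comparison is analytical, and we report no experiments. Moments are the natural first choice of running sums, but their loss decays only polynomially, however they are used (proof in Appendix B.3).

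**Proposition 2.** Every $k$-sum procedure with $f(x)=(x,\dots,x^k)$ has loss at least $c/k^2$.

Thus loss $\varepsilon$ requires $\Omega(\varepsilon^{-1/2})$ moments, compared with $(1+o(1))\pi^{-2}\log^2(1/\varepsilon)$ TRACE sums. The reason is that aggressive bets are sensitive to rare outcomes near $0$ or $1$. Polynomials of degree $k$ resolve distances of order $k^{-2}$ from an endpoint, while the TRACE features resolve distances of order $e^{-\pi\sqrt k}$.

## 6. Conclusions and Future Directions

Optimal nonparametric testing needs more storage than parametric testing, but the excess is small and can be computed exactly. The loss from using $k$ running sums decays like $e^{-\pi\sqrt k}$, and logarithmic regret takes $\Theta(\log^3t)$ bits. Requiring anytime validity and convexity changes neither rate.

Three questions remain open. We have not optimized the dependence on $\eta$, which matters for rare events. For bits updated one observation at a time, we have determined the order but not the leading constant. Finally, the corresponding limits for vector-valued or heavy-tailed outcomes are unknown to us.

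# Appendix

## A. Proofs for Section 3

Since $L\ge\pi\sqrt2$ and $n=L^2/\pi^2$, constants and powers of $n$ can be absorbed into $L^C$.

### A.1 Proof of Lemma 1

**Lemma 2 (Node estimates).** For all $u\in\mathbb R$ and $j\in[n]$,
$$\prod_l\big|\tanh\tfrac{u-u_l}4\big|\le L^Ce^{|u|-L},\qquad b_j:=\prod_{l\ne j}\big|\tanh\tfrac{u_j-u_l}2\big|\ge L^{-C}e^{(|u_j|-L)/2}.$$

*Proof.* The density $\varrho(v)=(L-|v|)_+/\pi^2$ has mass $n$. The nodes are the points where its cumulative mass equals $\frac12,\frac32,\dots,n-\frac12$. So they are at least $\pi^2/L$ apart, and their counting function is within $1/2$ of the cumulative mass. Integration by parts gives, for continuous $h$ of bounded variation,
$$\Big|\sum_lh(u_l)-\int h\varrho\Big|\le\tfrac12\,\mathrm{TV}(h).$$

For $s\in\{2,4\}$ let $\kappa(v)=-\log|\tanh(v/s)|$. Then $\int\kappa=s\pi^2/4$ and $\int|v|\kappa(v)\,dv<\infty$. Since $\varrho$ is Lipschitz,
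$$(\varrho*\kappa)(u)=\tfrac s4(L-|u|)_++O(1).$$

Take $h(v)=\min\{\kappa(u-v),\kappa(1/L)\}$. Its total variation is $O(\log L)$. The truncation changes $\int h\varrho$ by at most $L\int_{|v|\le1/L}\kappa=O(\log L)$. Hence
$$\sum_lh(u_l)=\tfrac s4(L-|u|)_++O(\log L).$$
For the first claim, take $s=4$ and use $\kappa(u-u_l)\ge h(u_l)$. For the second, take $s=2$ and $u=u_j$. By the spacing, $\kappa(u_j-u_l)=h(u_l)$ for $l\neq j$. ∎

The bound on $\delta_n$ now follows from $1-|\tanh(u/2)|\le2e^{-|u|}$.

To construct $g_\beta$, put $c_j=\tanh(u_j/4)$ and define
$$\mathcal B(w)=\prod_j\frac{w+c_j}{1+c_jw},\qquad \chi(z)=\frac{\mathcal B(w)+\mathcal B(1/w)}2,\qquad z=\frac{w+w^{-1}}2 .$$
We have $(1+c_jw)(1+c_j/w)=(1+c_j^2)(1+\beta_jz)$. Therefore $\chi(z)\prod_j(1+\beta_jz)$ is a Laurent polynomial of degree at most $n$ that is invariant under $w\mapsto1/w$. It is thus a polynomial of degree at most $n$ in $z$. For $z\in[-1,1]$ we have $|w|=1$, so $|\chi(z)|\le1$.

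If $\beta=\beta_j$, take $g_\beta=f_j$. Otherwise write $\beta=\tanh(u/2)$. The point $z=-1/\beta$ corresponds to $w=-\tanh(u/4)$, where $\mathcal B(w)=\prod_j\tanh\frac{u_j-u}4$ is real and nonzero. Since $\mathcal B(1/w)=1/\mathcal B(w)$,
$$1/|\chi(-1/\beta)|\le2|\mathcal B(w)|\le\omega(\beta).$$
Define
$$g_\beta(z)=\frac{1-\chi(z)/\chi(-1/\beta)}{1+\beta z}.$$
The numerator vanishes at $z=-1/\beta$. So $g_\beta$ is a polynomial of degree at most $n-1$ divided by $\prod_j(1+\beta_jz)$. By partial fractions it lies in the span of the $f_j$. The error bound follows from $|\chi|\le1$ on $[-1,1]$. ∎

### A.2 Proof of Theorem 1

For a distribution $P$, write $\bar z=\mathbb E_PZ$ and $V(\beta)=\mathbb E_P[(Z-\bar z)^2/(1+\beta Z)]$. The exact second-order expansion of $z/(1+\beta z)$ around $\bar z$ gives
$$\Phi_P'(\beta)=\frac{\bar z}{1+\beta\bar z}-\frac{\beta V(\beta)}{(1+\beta\bar z)^2}.\tag{4}$$
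Take $P=\hat P_t$. For $0<|b|\le1-2\delta_n$ we have $\omega(b)\le1/2$, so Lemma 1 gives
$$V(b)\le\frac{\hat V_t(b)}{1-\omega(b)}\le(1+4\omega(b))V(b).\tag{5}$$

**Parts 1 and 2.** By (4) and (5), $\Psi_t\le\Phi_{\hat P_t}$. Hence $D_t(m)\le I(\hat P_t,m)$, and (2) proves part 1. The function $D_t$ is a maximum of convex functions of $m$, which proves part 2.

We also record two facts. Taking $\beta=0$ shows that $D_t\ge0$. By Jensen's inequality, $D_t$ vanishes at the empirical mean.

**Part 3.** Let $\Delta=\bar z-\zeta$. If $\Delta=0$ then $I(P,m)=0$ and there is nothing to prove. We treat $\Delta>0$, the other sign being symmetric.

Let $H(\beta)=\Phi_P(\beta)-\log(1+\beta\zeta)$, and let $\beta^*\in(0,1]$ maximize it. By concavity in $\lambda$, $H'\ge0$ on $[0,\beta^*)$. By (4),
$$H'(\beta)+\frac{\beta V(\beta)}{(1+\beta\bar z)^2}=\frac{\Delta}{(1+\beta\bar z)(1+\beta\zeta)}\le\frac\Delta{4\eta^2}\qquad(0\le\beta<\beta^*).\tag{6}$$
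Both terms on the left are nonnegative, so each is at most $\Delta/(4\eta^2)$.

Put $\beta^\circ=(1-2\delta_n)\beta^*$. Using (5), (6) and $\omega(b)\le\delta_n/(1-b/\beta^*)$,
$$
\begin{aligned}
I(P,m)-D_t(m)&\le[H(\beta^*)-H(\beta^\circ)]+[\Phi_P(\beta^\circ)-\Psi_t(\beta^\circ)]\\
&\le\frac{\delta_n\beta^*\Delta}{\eta^2}\Big(\frac12+\log\frac1{2\delta_n}\Big)\le\frac{\beta^*\Delta}{\eta^2}\,\delta_n\log\frac1{\delta_n}.
\end{aligned}
$$

It remains to show that $\beta^*\Delta\le4I(P,m)/\eta$. Let $\lambda^*$ correspond to $\beta^*$ and put $Y=\lambda^*(X-m)$. Almost surely $0<1+Y\le1/m$. Optimality of $\lambda^*$ gives $\mathbb E[Y/(1+Y)]\ge0$. Moreover,
$$\log(1+Y)-\frac Y{1+Y}=\int_0^1\frac{(1-a)Y^2\,da}{(1+aY)(1+Y)}\ge\frac m2\Big(Y-\frac Y{1+Y}\Big).$$
Taking expectations,
$$I(P,m)\ge\frac m2\,\mathbb EY=\frac{m\beta^*\Delta}{2(1+\beta^*\zeta)}\ge\frac{\eta\beta^*\Delta}4.\qquad∎$$

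Inequality (6) holds for every $P$. Since $|\Delta|\le2$, it has the following consequence for $m\in[\eta,1-\eta]$:
$$\text{moving }\beta^*\text{ a distance }s\le|\beta^*|\text{ toward }0\text{ lowers }H\text{ by at most }s/(2\eta^2).\tag{7}$$

### A.3 A Family of Hard Distributions

Call a law $Q$ of $Z$ *central* if it is finitely supported in $(-1,1)$ and
$$\sum_{z\ne0}\frac{Q(z)}{1-|z|}\le\frac12 .$$
For $|\beta|<1$, let $Q_\beta(z)\propto Q(z)/(1+\beta z)$, and let $m_Q(\beta)$ be the mean of $X$ under $Q_\beta$.

**Lemma 3.** Let $Q$ be central and $m=m_Q(\beta)$. Then $m\in[1/4,3/4]$, and for every $P$,
$$I(P,m)-I(Q,m)\ge\Phi_P(\beta)-\Phi_Q(\beta).$$

*Proof.* Before normalization, $Q_\beta$ has mass at least $1/2$ at $z=0$ and at most $1/2$ elsewhere. This gives the range of $m$.

By the definition of $m$, $\mathbb E_Q[(Z-\zeta)/(1+\beta Z)]=0$. This is the first-order condition in (1), so $\beta$ attains $I(Q,m)$. The same $\beta$ is feasible for $I(P,m)$. ∎

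Put $p_j=(1-\beta_j^2)/(16n)$. Let $\mathcal Q_n$ consist of the laws with mass $q_j\in[p_j,4p_j]$ at $z=\beta_j$ and the remaining mass at $z=0$. All of them are central. Define
$$d(P,Q)=\int_{1/4}^{3/4}|I(P,m)-I(Q,m)|\,dm,\qquad M_{ij}=\tfrac12\big(\tanh\tfrac{u_j-u_i}2+\tanh\tfrac{u_i}2\big).$$
Note that $|M_{ij}|\le1$.

**Lemma 4.** If $P,Q\in\mathcal Q_n$ have weight vectors that differ by $\nu\in\mathbb R^n$, then
$$\|M\nu\|_\infty\le L^C\big(d(P,Q)+e^{-2L}\big).$$

*Proof.* Write $\beta=\tanh(u/2)$ and $z=\tanh(v/2)$. Then
$$1+\beta z=\frac{\cosh\frac{u+v}2}{\cosh\frac u2\cosh\frac v2},\qquad\partial_u\log(1+\beta z)=\tfrac12\big(\tanh\tfrac{u+v}2-\tanh\tfrac u2\big).\tag{8}$$
Let $G(u)=\Phi_P(\beta)-\Phi_Q(\beta)$. By (8), $G'(-u_i)=(M\nu)_i$.

*Step 1: $d(P,Q)$ controls $G$.* Differentiating the tilted mean gives
$$-\frac{d}{du}m_Q(\beta)=\tfrac14\,\mathrm{Cov}_{Q_\beta}\big(\tanh\tfrac v2,\ \tanh\tfrac{u+v}2\big).$$
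Both arguments increase in $v$, so the covariance is a sum of nonnegative contributions from pairs of atoms.

Suppose $0\le u\le L+1$. Consecutive nodes are less than $\pi$ apart, and the extreme nodes are $\pm(L-\pi)$. So there are nodes $v'<0$ and $v''\in[1,5]$ with $|u+v'|\le5$. The normalizing constant of $Q_\beta$ is at most $3/2$, and $p_j=\operatorname{sech}^2(u_j/2)/(16n)$. By (8), both atoms therefore have $Q_\beta$-mass at least $c/n$. Both arguments of the covariance increase by at least $c$ from $v'$ to $v''$.

Hence $-dm_Q/du\ge c/n^2$. The case $-L-1\le u<0$ is symmetric.

Lemma 3 and a change of variables now bound the integral of $G_+$ by $Cn^2d(P,Q)$. Exchanging $P$ and $Q$ does the same for $G_-$. Thus
$$\int_{|u|\le L+1}|G(u)|\,du\le Cn^2d(P,Q).$$

*Step 2: $G$ controls $G'$.* By (8), $G'$ is analytic and bounded by $1$ on the strip $|\operatorname{Im}u|\le\pi/2$. Fix $u_0=-u_i$, and let $h$ be the Taylor polynomial of $G$ at $u_0$ of degree $s=\lceil5L\rceil$. By Cauchy's estimates,
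$$|G-h|\le C(2/\pi)^s\le Ce^{-2L}\quad\text{on }[u_0-1,u_0+1].$$
Expand $h$ in Legendre polynomials on this interval. The $l$-th of them is bounded by $1$, and its derivative at the midpoint is bounded by $l$. Therefore
$$|G'(u_0)|=|h'(u_0)|\le(s+1)^3\int_{u_0-1}^{u_0+1}|h|.$$
Combining this with Step 1 proves the lemma. ∎

**Lemma 5.** The matrix $\tilde M=M\operatorname{diag}(p)$ satisfies $\|\tilde M\theta\|_\infty\ge L^{-C}e^{-L}\|\theta\|_\infty$ for all $\theta$, and
$$\log|\det\tilde M|\ge-nL+\frac{L^3}{3\pi^2}-CL^2\log L .$$

*Proof.* The addition formula for $\tanh$ gives $\tilde M=(32n)^{-1}A\operatorname{diag}(\beta_j)$, where
$$A_{ij}=\operatorname{sech}\tfrac{u_i}2\,\operatorname{sech}\tfrac{u_i-u_j}2\,\operatorname{sech}\tfrac{u_j}2 .$$
Also $|\beta_j|\ge c/L$. Cauchy's determinant formula, applied to the numbers $e^{u_j}$, states that
$$\det\big[\operatorname{sech}\tfrac{u_i-u_j}2\big]=\prod_{i<j}\tanh^2\tfrac{u_i-u_j}2=\prod_jb_j .$$
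It applies to every principal submatrix, so $A$ is positive definite. By Cramer's rule and Lemma 2,
$$(A^{-1})_{jj}=\cosh^2(u_j/2)/b_j^2\le L^Ce^L .$$
The operator norm of $A^{-1}$ is at most its trace. This proves the first claim.

For the second, Lemma 2 gives
$$\log\det A=\sum_j\log\big(b_j\operatorname{sech}^2\tfrac{u_j}2\big)\ge-nL+\frac12\sum_j(L-|u_j|)-Cn\log L .$$
Finally,
$$\frac12\sum_j(L-|u_j|)=\pi\sum_{j\le n/2}\sqrt{2j-1}=\frac{L^3}{3\pi^2}+O(L).\qquad∎$$

### A.4 Proof of Theorem 2

We use Prokhorov's local limit theorem (Bhattacharya & Ranga Rao, 1976, §19). It concerns bounded i.i.d. random vectors with nonsingular covariance. If the law of some partial sum has a nonzero absolutely continuous part, then the centered sums divided by $\sqrt t$ converge to their Gaussian limit in total variation.

**Lemma 6.** Let $P,Q$ be laws of $X$ that are finitely supported in $(0,1)$ and satisfy $\mathbb E_Pf=\mathbb E_Qf$. Let $m\in[1/4,3/4]$. Then every procedure based on sums of $f$ has loss at least $|I(P,m)-I(Q,m)|/\log4$.

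*Proof.* Choose a nondegenerate compact interval $J\subset(0,1)$ containing both supports. Mix both laws with the same small amount of the uniform law on $J$. The feature means remain equal. By (1), the two values of $I$ change by arbitrarily little. So it suffices to prove the claim for the mixed laws, which we again call $P$ and $Q$.

*Step 1: the laws of the sums are contiguous.* Discard features until $1,f_1,\dots,f_k$ are linearly independent on $J$. The discarded sums are determined by the others and by $t$. If no feature remains, this step is trivial.

Otherwise both covariance matrices are nonsingular. So is the Gram matrix of $f_1',\dots,f_k'$ in $L^2(J)$. Consider the Lipschitz map $(x_1,\dots,x_k)\mapsto\sum_if(x_i)$ on $J^k$. The integral of its squared Jacobian determinant equals $k!$ times the Gram determinant, so it is positive. By the area formula, the $k$-fold sum has a nonzero absolutely continuous part.

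Prokhorov's theorem now applies under $P$ and under $Q$, with the same centering. The two Gaussian limits are mutually absolutely continuous. Hence events determined by the sums whose $Q$-probability tends to zero also have $P$-probability tending to zero.

*Step 2: growth under $P$ is at most $I(Q,m)$.* Fix $s>0$ and choose $Q'$ with mean $m$ and $\mathrm{KL}(Q\|Q')<I(Q,m)+s$. Validity gives
$$\mathbb E_Q\Big[E_t(m)\Big/\prod_{i\le t}\frac{dQ}{dQ'}(X_i)\Big]\le1 .$$
By Markov's inequality and the law of large numbers, the event $\{t^{-1}\log E_t(m)>I(Q,m)+s\}$ has vanishing $Q$-probability. By Step 1, it has vanishing $P$-probability.

For a suitable $x\in[0,1]$, the law $\frac14P+\frac34\delta_x$ has mean $m$. Hence $\mathbb E_PE_t(m)\le4^t$, and so $\mathbb E_PE_t(m)^{1/t}\le4$. The positive parts of $t^{-1}\log E_t(m)$ are therefore uniformly integrable. It follows that
$$\limsup_t t^{-1}\mathbb E_P\log E_t(m)\le I(Q,m).$$

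A procedure with loss $\varepsilon$ thus satisfies $(1-\varepsilon)I(P,m)\le I(Q,m)$. The same holds with $P$ and $Q$ exchanged, and both values are at most $\log4$. ∎

**Lower bound.** Given $k$ features, take the even $n\in\{k+1,k+2\}$. Let $Q\in\mathcal Q_n$ have weights $2p_j$, and let $P$ have weights $(2+\theta_j)p_j$. The condition $\mathbb E_Pf=\mathbb E_Qf$ consists of $k<n$ homogeneous linear equations in $\theta$. So it has a solution with $\|\theta\|_\infty=1$, and then $P\in\mathcal Q_n$.

For large $k$, Lemmas 4 and 5 give $d(P,Q)\ge L^{-C}e^{-L}$. Lemma 6 then gives $\varepsilon_k^*\ge L^{-C}e^{-L}$, where $L=\pi\sqrt k+O(1)$. Since $\varepsilon_k^*$ is nonincreasing in $k$, it is positive for all $k$.

**Upper bound.** Use TRACE with the even $n\in\{k-2,k-1\}$. Taking expectations in part 3 of Theorem 1 shows that its loss is at most $\varepsilon_n$. By Lemma 1, $\varepsilon_n\le\eta^{-3}k^Ce^{-\pi\sqrt k}$ for large $k$. ∎

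### A.5 Proof of Theorem 3

Write $r=r_t$ and take $t$ large.

**Lower bound.** Let $n$ be the largest even integer such that $L=\pi\sqrt n$ satisfies
$$e^L\le t/(r\log^4t).$$
Then $L=(1+o(1))\log(t/r)$ and $n\le\log^2t$. Draw independent weights $q_j\sim\mathrm{Unif}[2p_j,3p_j]$, and sample the data from the resulting $P\in\mathcal Q_n$.

*Step 1: the state determines the empirical curve.* Fix $m\in[1/4,3/4]$ and put
$$Y=\log E_t(m)-tI(\hat P_t,m).$$
Given $\hat P_t$, the sample is uniformly ordered under every i.i.d. law. The sample takes values in a set of $n+1$ points. So under a law $Q'$ with mean $m$, this value of $\hat P_t$ has probability at least $(t+1)^{-n-1}e^{-t\,\mathrm{KL}(\hat P_t\|Q')}$ (Cover & Thomas, 2006, Theorem 11.1.4).

Validity under every such $Q'$ gives $\mathbb E[e^Y\mid\hat P_t]\le(t+1)^{n+1}$. Hence
$$\mathbb EY_+\le\log(1+\mathbb Ee^Y)\le(n+2)\log(t+1).$$
By (2) and (3), $t\,\mathbb E_PI(\hat P_t,m)\le tI(P,m)+\log(2\sqrt{t+1})$. The regret assumption then gives $\mathbb EY\ge-r-\log(2\sqrt{t+1})$. Therefore
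$$\mathbb E|Y|=2\,\mathbb EY_+-\mathbb EY\le r+(2n+5)\log(t+1)\le te^{-L}.$$
Integrate over $m$ and apply Markov's inequality. With probability at least $1/2$,
$$\int_{1/4}^{3/4}\big|t^{-1}\log F(\sigma,m)-I(\hat P_t,m)\big|\,dm\le e^{-L}.\tag{9}$$

Since $p_j\ge e^{-L}/(16n)$, Chebyshev's inequality gives
$$\mathbb P(\hat P_t\notin\mathcal Q_n)\le\sum_j\frac3{tp_j}\le\frac{48n^2e^L}t\le\frac14 .$$
For each state $\sigma$, let $\mathcal T_\sigma$ be the set of empirical distributions in $\mathcal Q_n$ that satisfy (9). We have shown that
$$\sum_\sigma\mathbb P(\hat P_t\in\mathcal T_\sigma)\ge1/4.\tag{10}$$

*Step 2: each state covers little probability.* The prior density of the weights is at most $1/\prod_jp_j$. A multinomial probability integrates over the simplex to $t!/(t+n)!\le t^{-n}$. So each value of $\hat P_t$ has probability at most $t^{-n}/\prod_jp_j$.

Any two members of $\mathcal T_\sigma$ are within $2e^{-L}$ in the distance $d$. Attach the cube $[0,1/t)^n$ to each of their weight vectors. These cubes are disjoint. By Lemma 4 and $|M_{ij}|\le1$, the matrix $M$ maps their union into a cube of side $L^Ce^{-L}$. Comparing volumes,
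$$|\mathcal T_\sigma|\,t^{-n}\,|\det M|\le(L^Ce^{-L})^n .$$
By Lemma 5,
$$\mathbb P(\hat P_t\in\mathcal T_\sigma)\le\frac{(L^Ce^{-L})^n}{|\det\tilde M|}\le\exp\Big(-\frac{L^3}{3\pi^2}+CL^2\log L\Big).$$
Together with (10), this gives $B\log2\ge(1-o(1))L^3/(3\pi^2)$.

**Upper bound.** Let $\rho=e^{-\ell}$ with $\ell$ large. We partition all distributions into $\exp((1+o(1))\ell^3/(3\pi^2))$ classes. Within each class, the curves $I(P,\cdot)$ will differ by $O_\eta(\rho)$ on $[\eta,1-\eta]$.

*Step 1: restrict the bets.* By convexity,
$$J_P=\{\beta\in(-1,1):\mathbb E_P[1/(1+\beta Z)]\le1/(2\eta)\}$$
is an interval containing $0$. Let $\beta^*$ attain (1) for some $m\in[\eta,1-\eta]$. For $\beta$ strictly between $0$ and $\beta^*$, the objective increases away from $0$. This says that $\mathbb E_P[(1+\beta\zeta)/(1+\beta Z)]\le1$, so $\beta\in J_P$.

Let $J$ be the convex hull of the multiples of $\rho$ in $J_P\cap[-1+\rho,1-\rho]$. By (7), restricting (1) to $J$ changes its value by $O_\eta(\rho)$. There are $O(\rho^{-2})$ possible intervals $J$, and we first group the distributions by $J$.

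*Step 2: approximate by subspaces.* Fix $J$ and use the norm
$$\|h\|=\sup_{\beta\in J\setminus\{0\}}(1-|\beta|)|h(\beta)| .$$
Each $\Phi_P'$ in the group has norm at most $1/(2\eta)$. For every even $n$, Lemma 1 shows that $\Phi_P'$ is within $\delta_n/(2\eta)$ of the function $\beta\mapsto\mathbb E_P[Zg_\beta(Z)]$. These functions lie in a space of dimension at most $n$, spanned by the coefficients of $g_\beta$.

*Step 3: cover.* Suppose a set has diameter at most $D$ and lies within distance $s$ of a space of dimension at most $n$. By the usual volume bound, it splits into at most $(5+2D/s)^n$ sets of diameter at most $4s$.

Apply this successively for $i=1,2,\dots$ with
$$n_i=4i^4,\qquad s_i=(2\pi i^2)^Ce^{-2\pi i^2}/(2\eta).$$
Step $i$ multiplies the number of sets by at most $\exp(4i^4(4\pi i+C))$. Stop at the first $i=i_0$ with $4s_i\ell\le\rho$. Then $2\pi i_0^2=(1+o(1))\ell$, so the logarithm of the number of sets is at most
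$$\frac{8\pi}3i_0^6+O(i_0^5)=(1+o(1))\frac{\ell^3}{3\pi^2}.$$
Within a final set, integration from $0$ shows that the functions $\Phi_P$ differ on $J$ by at most $4s_{i_0}\log(1/\rho)\le\rho$. This gives the desired partition.

*Step 4: the procedure.* Let $\sigma$ be the class of $\hat P_t$, and set
$$F(\sigma,m)=\frac{\exp\big(t\inf_{P\in\sigma}I(P,m)\big)}{2\sqrt{t+1}}.$$
By (2), this is an $e$-value. Its regret is at most $O_\eta(t\rho)+\log(2\sqrt{t+1})$. This is at most $r$ when $\rho$ is a sufficiently small constant multiple of $r/t$. ∎

### A.6 Proof of Proposition 1

Let $s=\lceil\log_2T\rceil$. Cut $[-1,1]$ into bins at the points $\pm(1-2^{-j})$, $0\le j\le s$. In a bin with center $z_0$ and half-width $h$, write $z=z_0+h\tau$ with $|\tau|\le1$. Then
$$\log(1+\beta z)=\log(1+\beta z_0)-\sum_{l\ge1}\frac{(-y\tau)^l}l,\qquad y=\frac{\beta h}{1+\beta z_0}.$$
For $|\beta|\le1-1/T$ we have $|y|\le1/2$. Indeed, $1-|z_0|=3h$ in the inner bins, and $h\le1/(2T)$ in the two outer bins.

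For each bin, store its count and the sums of $\tau,\dots,\tau^s$, rounding each term to a multiple of $2^{-s}$. The state consists of $O(s^2)$ integers of $O(s)$ bits each. An observation updates only one bin.

Truncation and rounding together cause an error of at most $2/T$ per observation. So for $t\le T$ we recover $t\Phi_{\hat P_t}(\beta)$ to within $2$.

In Definition 4, replace $t\Psi_t$ by the recovered value minus $2$, and maximize over $|\beta|\le1-1/T$. Parts 1 and 2 of Theorem 1 follow as before. By (7), the resulting exponent is at least $tI(\hat P_t,m)-4-1/(2\eta^2)$. ∎

## B. Proofs for Sections 4 and 5

### B.1 Proof of Theorem 4

Let $U_t^a$ be the universal portfolio of stream $a$ at $\mu_a$. If $\mu_a\in\{0,1\}$, the stream is constant and its capital at $\mu_a$ is at most $1$, so we set $U^a_t=1$.

Only one factor of $\prod_aU_t^a$ changes in each round, and its conditional expectation equals its previous value. The product is therefore a nonnegative martingale starting at $1$. It dominates $E_t(\mu)$ by Theorem 1. Ville's inequality gives $\mathbb P(\exists t:E_t(\mu)\ge1/\alpha)\le\alpha$, which proves part 1. Part 2 follows from Theorem 1.

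For part 3, the factors $2\sqrt{N_t(a)+1}$ contribute $o(t)$ to the logarithm. Streams with $w_a=0$ may be dropped because $D_t\ge0$.

For each remaining stream, the empirical mean eventually lies in $[\eta,1-\eta]$. Its function $D_t$ is convex, nonnegative and zero at the empirical mean, so clipping $m_a$ cannot increase it. By stability, we may restrict the infimum to $R\cap[\eta,1-\eta]^W$, where part 3 of Theorem 1 applies.

Finally, the strong law applied to the maximizer in (1) gives $\liminf_tI(\hat P^a_t,m_a)\ge I(P_a,m_a)$ for each $m_a$. The common Lipschitz bound makes this uniform on $[\eta,1-\eta]$. ∎

### B.2 Proof of Theorem 5

Let $P_2$ be the point mass at $m\in[1/4,3/4]$. By (1),
$$I(P_2,q)=\max\Big\{\log\frac mq,\ \log\frac{1-m}{1-q}\Big\}\ge|q-m| .$$
Also by (1), the convex function $I(P_1,\cdot)$ has a subgradient at $m$ of absolute value at most $4$. So $I(P_1,q)\ge I(P_1,m)-4|q-m|$, and hence $\Gamma=I(P_1,m)$.

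Evaluate the two-stream $e$-value with every observation of stream 2 equal to $m$. The result is a function of $m$ and of the summary of stream 1. It is an $e$-value whenever $P_1$ has mean $m$, and it inherits the assumed guarantee relative to $tI(P_1,m)$.

The lower bounds in Appendices A.4 and A.5 use only candidate means and true means in $[1/4,3/4]$. Both therefore apply. ∎

### B.3 Proof of Proposition 2

Put $s=k+2$, $N=2s$ and $z_j=\cos(j\pi/N)$. Let $\Lambda(g)=\sum_{j=0}^N(-1)^jg(z_j)$, with the two end terms halved. This functional is a multiple of the divided difference at the extrema of the Chebyshev polynomial of degree $N$. It annihilates polynomials of degree less than $N$, and for $y=\cosh\phi>1$,
$$\Lambda\Big(\frac1{y-z}\Big)=\frac N{\sinh\phi\,\sinh N\phi}.$$

Define the polynomial $h$ of degree $s-1$ by
$$h(\cos\theta)=\Big(\frac{\sin(s\theta/2)}{s\sin(\theta/2)}\Big)^2 .$$
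It satisfies $0\le h(z_j)\le4/j^2$ for $j\ge1$, and $h(y)\ge1$ for $y\ge1$.

Let $\nu$ put mass $(-1)^j(1-z_j^2)h(z_j)/28$ at $z_j$. It annihilates $1,z,\dots,z^k$, because $s+1+k<N$. Let $P$ and $Q$ be its positive and negative parts, each completed to a probability law by mass at $0$. They have the same first $k$ moments. Both are central, since $\sum_{j\ge1}h(z_j)<7$.

Put $G=\Phi_P-\Phi_Q$. For a polynomial $g$ of degree at most $N$, we have $\Lambda(g(z)/(y-z))=g(y)\Lambda(1/(y-z))$. Therefore, at $\beta=-1/y$,
$$|G'(\beta)|=y^2\Big|\sum_j\frac{\nu(z_j)}{y-z_j}\Big|=\frac{y^2h(y)}{28}\cdot\frac{N\sinh\phi}{\sinh N\phi}\ge c\qquad(0<\phi\le1/N).$$
These values of $\beta$ fill an interval of length at least $c/N^2$, on which $G'$ has constant sign. Hence $|G(\beta)|\ge c/N^2$ for some $\beta\in(-1,1)$.

Lemma 3, with $P$ and $Q$ exchanged if necessary, gives an $m\in[1/4,3/4]$ with $|I(P,m)-I(Q,m)|\ge c/k^2$. Lemma 6 completes the proof. ∎
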